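# The Size of a Reusable Cascade Index: Nearly Tight Bounds up to a Small Change in Transmission Rates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much of a social network must be stored in order to plan viral marketing campaigns whose constraints on the seeds are not yet known? We study this question in the independent cascade model. Let $n$ be the number of nodes, and let $M$ be $n$ plus the expected number of live arcs.

We show that every network has a reweighted subgraph with $\widetilde O(n\sqrt{M/(\varepsilon\eta)})$ arcs that preserves the expected spread of *all* seed sets, up to a factor $e^{\pm\varepsilon}$ in the spread and a factor $e^{\pm\eta}$ in the transmission rates. It can be found in randomized polynomial time.

For constant $\varepsilon$ and $\eta$, this size is optimal in the worst case up to a factor $n^{o(1)}$. The lower bound holds for any data structure that selects good seeds from a given list of eligible users. Thus, when possible worlds have linear size, the optimal exponent is $3/2$. Even symmetric networks can require $n^{4/3-o(1)}$ bits.

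With no tolerance in the rates, our upper bound grows by a factor $\widetilde O(n^{1/4})$. It remains nearly tight for networks whose paths have bounded length.

**Keywords:** uncertain graphs; sparsification; cascade index; influence maximization

## 1. INTRODUCTION

A company that owns a social network runs many campaigns on it. The network stays the same, while the budget and the users who can be recruited change. It is natural to summarize the network once and to plan every campaign from the summary.

Mehmood, Bonchi and García-Soriano [14] propose such a summary. They store a small sample of possible worlds and extract from it a *sphere of influence* for each node. For a stable source, the number of worlds needed to approximate its sphere does not depend on the size of the network. They close by suggesting that the index could be reused for later campaigns, with other user values or other constraints on the seeds. We ask how large an index must be for such reuse to come with a guarantee.

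**Influence maximization.** In the independent cascade model [12], each arc is live independently with a given probability. The *spread* $\sigma(S)$ is the expected number of nodes reachable from the seed set $S$ along live arcs. A campaign seeks a feasible seed set of large spread.

**Problem studied.** A network may have order $n^2$ arcs while its possible worlds are much smaller. We measure their size by
$$M=n+\sum_e p_e .$$
Ideally, a reusable index would take about $M$ words. This is impossible if campaigns may change the values of users arbitrarily.

**Example 1.** *Take $n/4$ pairs of sources and $n/2$ targets. For each pair and each target, give exactly one member of the pair an arc of probability $1/n$ to the target. Consider a campaign that values one target and may recruit one member of a given pair. It must learn which member has the arc. An index serving all such campaigns needs $n^2/8$ bits, although $M\le 2n$.*

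We therefore keep the objective $\sigma$ fixed and let the constraints on the seeds vary. Now a single weak arc has little effect, and cut sparsification [4] suggests that near-linear size might be enough. We show that it is not, and that substantial compression is still possible.

**Paper contributions.**

- We prove that an index needs $n^{1-o(1)}\sqrt M$ bits in the worst case to choose seeds from a given eligible set within a constant factor of the optimum. For symmetric networks we prove a bound of $n^{4/3-o(1)}$. Both bounds allow a constant-factor tolerance in the transmission rates (Theorem 1).
- We construct, for every network, a reweighted subgraph with $\widetilde O(n\sqrt{M/(\varepsilon\eta)})$ arcs. It preserves all $2^n$ spreads up to a factor $e^{\pm\varepsilon}$ in value and $e^{\pm\eta}$ in the rates. For constant tolerances, this matches the first lower bound up to $n^{o(1)}$ (Theorem 2).
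- With no tolerance in the rates, we obtain $\widetilde O(n^{5/4}\sqrt M/\varepsilon)$ arcs in general, and $\widetilde O(n\sqrt M/\varepsilon)$ when paths have bounded length (Corollary 1).
- For symmetric networks, $M$ can be replaced by $\widetilde O(n)$ in these upper bounds. The resulting subgraph need not be symmetric (Corollary 2).

Both directions come from the same effect. A seed set can saturate part of the network, making the arcs into that part irrelevant and exposing the remaining ones. In our lower bound, many seed sets each expose a different collection of weak arcs. In our upper bound, we show that the amount a seed set can hide is at most its own spread. This limits the variance of a suitably balanced random choice of arcs.

**Roadmap.** Section 2 defines the problem and proves the lower bounds. Section 3 constructs the sparsifier, Section 4 extends it, and Section 5 applies it to influence maximization. Sections 6 and 7 discuss related work and open questions.

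## 2. THE REUSABLE INDEX PROBLEM

### 2.1 Preliminaries

A *network* is a simple directed graph $\mathcal G=(V,E,p)$ with $n\ge2$ nodes and arc probabilities $p_e\in(0,1]$. Its *volume* is $M=n+\sum_ep_e$. It is *symmetric* if every arc has a reverse arc of the same probability. Seed sets are nonempty, so $1\le\sigma(S)\le n$.

The *rate* of an arc is $\beta_e=-\ln(1-p_e)\in(0,\infty]$. Let $\mathcal G^{[s]}$ be the network with rates $e^s\beta_e$, and let $\sigma^{[s]}$ be its spread. Spreads are nondecreasing in every rate. For $|s|\le1/2$, the probability of $e$ in $\mathcal G^{[s]}$ lies between $p_e/2$ and $2p_e$.

The notation $\widetilde O$ hides logarithmic factors. Running times count arithmetic on real numbers at unit cost.

### 2.2 Problem statement

**Problem 1 (Reusable index).** *Encode $\mathcal G$ as a string of bits. Given only this string, an eligible set $P\subseteq V$ and a budget $k$, return $S\subseteq P$ with $|S|\le k$ and*
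$$\alpha\,\sigma^{[1/2]}(S)\ \ge\max_{S'\subseteq P,\ |S'|\le k}\sigma^{[-1/2]}(S').$$
*We call the scheme an $\alpha$-index if each fixed query succeeds with probability at least $1/2$. The encoder and decoder may share randomness and take unlimited time.*

These requirements are deliberately weak, since we prove lower bounds for them. Our upper bounds concern a stronger object.

**Problem 2 (Influence sparsifier).** *Given $\varepsilon\in(0,1/2]$ and $\eta\in[0,1/2]$, assign new probabilities to a small subset of $E$ so that the resulting spread $\sigma'$ satisfies*
$$e^{-\varepsilon}\sigma^{[-\eta]}(S)\le\sigma'(S)\le e^{\varepsilon}\sigma^{[\eta]}(S)\qquad\text{for every }S.$$
*We call the result an $(\varepsilon,\eta)$-sparsifier.*

Rounding probabilities to multiples of $n^{-4}$ changes each spread by at most $1/n$. A sparsifier can therefore be stored with $O(\log n)$ bits per arc. Maximizing its spread then gives an $\alpha$-index with $\alpha=e^{2\varepsilon}(1+O(1/n))$.

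### 2.3 Space complexity of Problem 1

**Theorem 1.** *For every $\gamma\in(0,1)$ there is $c>0$ such that the following hold for all sufficiently large $n$.*

*(a) For $2n\le M\le n^2$, every $n^c$-index for $n$-node networks of volume at most $M$ uses at least $n^{1-\gamma}\sqrt M$ bits in the worst case. This holds even for acyclic networks whose paths have at most two arcs.*

*(b) Every $n^c$-index for symmetric $n$-node networks uses at least $n^{4/3-\gamma}$ bits in the worst case.*

We need a dense bipartite graph that splits into matchings. Each matching must cover half of the targets, while all other arcs leaving its sources end in a small set. The next lemma is an unbalanced variant of the geometric Ruzsa–Szemerédi constructions of [8, 1].

**Lemma 1.** *For every $\theta\in(0,1/10)$ there are an integer $C_0$ and $c_0\in(0,\theta]$ with the following property. For large $d$, let*
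$$T=\{-C_0,\dots,C_0\}^d,\qquad U=\{-2C_0,\dots,2C_0\}^d,\qquad N=|T|.$$
*Then $|U|\le N^{1+\theta}$, and there is $A\subseteq T$ with $|A|\ge N^{1-3\theta}$. Moreover, for each $a\in A$ there are $T_a,Z_a\subseteq T$ with $|T_a|=\lceil N/2\rceil$ and $|Z_a|\le N^{1-c_0}$ such that*
$$t\in T_a,\quad a'\in A\setminus\{a\},\quad t-a+a'\in T\quad\Longrightarrow\quad t-a+a'\in Z_a .$$

*Proof.* Choose $C_0$ with $(2C_0+1)^\theta\ge2$. Then $|U|\le2^dN\le N^{1+\theta}$.

A Hamming ball of radius $\theta d$ in $T$ has at most $2^dN^\theta\le N^{2\theta}$ points. Greedy selection therefore gives $N^{1-2\theta}$ points at pairwise Hamming distance at least $\theta d$. Their Euclidean norms take at most $C_0^2d+1\le N^\theta$ values. Let $A$ be a largest class of equal norm.

By symmetry, at least half of the points $t\in T$ satisfy $\langle a,t\rangle\le0$. Choose $T_a$ among them, and let
$$Z_a=\{t\in T:\langle a,t\rangle\le-\theta d/2\}.$$
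For $t\in T_a$ and $a'\ne a$,
$$\langle a,t-a+a'\rangle\le\langle a,a'\rangle-\|a\|^2=-\tfrac12\|a-a'\|^2\le-\theta d/2 .$$
Finally, Hoeffding's inequality gives $|Z_a|\le N\exp(-\theta^2d/(8C_0^4))$, which is at most $N^{1-c_0}$ for a suitable $c_0$. □

*Proof of Theorem 1.* Apply Lemma 1 with $\theta=\gamma/20$. Let $N$ be the largest power of $2C_0+1$ not exceeding $M^{(1-\theta)/2}$ in case (a), or $n^{1/3-\theta}$ in case (b). In both cases $N\ge n^{1/4}$. Put
$$c=\frac{c_0\theta}{10},\quad \alpha=n^c,\quad g=\lceil400\alpha\rceil,\quad h=\Big\lfloor\frac n{2N}\Big\rfloor,\quad m=\Big\lfloor\frac n{2gN^{1+\theta}}\Big\rfloor,\quad \tau=\lceil N/2\rceil .$$
For large $n$ we have $m\ge2$, and in case (b) we have $m\ge8N^2$.

*The network.* The sources are the triples in $U\times[m]\times[g]$. Each target $t\in T$ has $h-1$ private leaves, attached by arcs of probability 1. Isolated nodes bring the total to $n$.

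For each $a\in A$, $t\in T_a$ and $i\in[m]$, choose $j\in[g]$ uniformly and independently. Add an arc of probability $1/m$ from $(t-a,i,j)$ to $t$, and call this source *planted for $a$*. In case (a), the volume is at most $3n/2+N^2\le M$. In case (b), also add the reverse of every arc.

*The queries.* Query $a$ has eligible set $(T_a-a)\times[m]\times[g]$ and budget $k=\tau m$. The $k$ sources planted for $a$ reach each target of $T_a$ with probability at least $1-e^{-1/2}>1/3$, even in $\mathcal G^{[-1/2]}$. The optimum is thus at least $\tau h/3$.

In $\mathcal G^{[1/2]}$, each target has spread at most $3h$. This is clear in case (a). In case (b), the arcs from a target to sources have total probability at most $2N$, and the arcs leaving a source have total probability at most $2N/m$. The product of these bounds is at most $1/2$. Summing over simple paths, a target reaches in expectation at most 2 targets and $4N$ sources. Its spread is at most $2h+4N\le3h$.

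Suppose an answer $S$ contains $r$ sources planted for $a$. By Lemma 1, every arc leaving $S$ ends in $Z_a$, apart from the $r$ planted arcs. Hence
$$\sigma^{[1/2]}(S)\le\tau m+3h\big(N^{1-c_0}+2r/m\big).$$
Since $m/h=O(N^{-\theta})$ and $\alpha=o(N^{c_0})$, the terms not involving $r$ are $o(\tau h/\alpha)$. A successful answer must therefore have $r\ge k/(20\alpha)$.

*Counting.* Suppose the index uses at most $B$ bits. Fix its randomness so that, on average over the network, at least half of the $|A|$ queries succeed. With probability at least $1/4$, a third of them succeed. The answers then contain at least
$$x=|A|k/(60\alpha)$$
planted sources in total, counting each answer's sources for its own query.

A fixed string determines all the answers. For such a string, this count is a sum of independent indicators, one for each $(a,t,i)$, with mean at most $|A|k/g$. By the Chernoff bound, it reaches $x$ with probability at most $(60e\alpha/g)^x\le2^{-x}$. A union bound over strings gives $2^{B+1-x}\ge1/4$, so
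$$B\ge x-3=\Omega\big(nN^{1-4\theta}/\alpha^2\big).$$
As $\alpha^2\le n^\theta$, this is $\Omega(n^{1-6\theta}\sqrt M)$ in case (a) and $\Omega(n^{4/3-4\theta})$ in case (b). □

## 3. SPARSIFYING A NETWORK

**Theorem 2.** *Let $\varepsilon,\eta\in(0,1/2]$. Every network with $n$ nodes and volume $M$ has an $(\varepsilon,\eta)$-sparsifier with*
$$O\left(n\sqrt{\frac{M}{\varepsilon\eta}}\ \log^{3/2}\frac n{\varepsilon\eta}\right)$$
*arcs. A randomized polynomial-time algorithm finds one with probability at least $2/3$.*

We treat one node at a time, repeatedly deleting some of its weak arcs and doubling the rates of others. Lemma 2 describes how all spreads depend on these arcs. Lemma 3 chooses the deletions so that the resulting errors have small variance. Lemma 4 shows that a slight change in the rates gives a drift that absorbs those errors. The three lemmas are proved in Appendix A.

### 3.1 The arcs leaving one node

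Fix a network, a node $u$, and a set $F$ of out-neighbors of $u$. Suppose the arc $(u,v)$ has finite rate $\lambda_v$ for $v\in F$. Write
$$\lambda(H)=\sum_{v\in F\cap H}\lambda_v,\qquad f(x)=1-e^{-x}.$$

Remove these arcs, and let $\sigma_0$ be the spread of the remaining network. In that network, define:

- $H_x$, the random set of nodes from which $x$ is reachable;
- $\nu^*$, the sum over $x\in V$ of the laws of $H_x$, a measure of total mass $n$;
- $q_S$, the probability that $S$ reaches $u$;
- $\psi_S(H)$, equal to zero if $H$ meets $S$, and otherwise to the probability that $S$ reaches $u$ by a path avoiding $H$.

**Lemma 2.** *For every seed set $S$,*
$$\sigma(S)=\sigma_0(S)+\int\psi_S(H)\,f(\lambda(H))\,d\nu^*(H).$$
*Moreover, $0\le\psi_S\le q_S$ and $\int(q_S-\psi_S)\,d\nu^*\le\sigma_0(S)$.*

The last inequality says that $\psi_S$ is a constant function from which $S$ has removed mass at most $\sigma(S)$. This is the only information about $\psi_S$ that we need. In particular, the algorithm never computes it.

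### 3.2 Balanced deletions

Let $C$ be a sufficiently large absolute constant, and set
$$\Lambda=\ln\frac n{\varepsilon\eta},\qquad K=\left\lceil C\Lambda^{3/2}\sqrt{\frac M{\varepsilon\eta}}\right\rceil,\qquad w=\frac M{nK},$$
$$R=\lceil100\Lambda\rceil,\quad \delta=\frac\eta R,\quad \zeta=\frac\varepsilon{100nR},\quad J=\Big\lceil\log_2\frac n\zeta\Big\rceil,\quad \kappa=6\cdot10^4\,\frac{J^2w}K .$$

If $K\ge n$, the network itself satisfies Theorem 2. Assume therefore that $K<n$. Then $n>C^2/(\varepsilon\eta)$, so $\Lambda$ is large and $\Lambda\le2\ln n$. We also have
$$\frac1{K^2}\le\frac wK\le\frac{\varepsilon\eta}{C^2n\Lambda^3},\qquad w\le\frac{\varepsilon\eta}{C^2\Lambda^3}.$$
It follows that
$$\ln\frac{2n}\zeta\le3\Lambda,\qquad J\le5\Lambda,\qquad \kappa\le\frac{\varepsilon\delta}{10^4\,n},\qquad \frac\delta w\ge\frac{C^2\Lambda^2}{101}.\tag{1}$$

Given rates $\lambda$ on $F$, put $\omega(H)=\lambda(H)e^{-\lambda(H)}$, and call $H$ *relevant* if $\omega(H)>2^{-J}$. For $X\in\{-1,0,1\}^F$, put
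$$Y(H)=\sum_{v\in F\cap H}X_v\lambda_v .$$
For a measure $\nu$ and a function $\psi$, define
$$\mu(\psi)=\int_{\rm relevant}\psi\,\omega\,d\nu,\qquad \Delta(\psi)=\int_{\rm relevant}\psi\,e^{-\lambda(H)}\,Y\,d\nu .$$
In the setting of Lemma 2, $\Delta$ is the first-order change in spread when each $\lambda_v$ is multiplied by $1+X_v$. The quantity $\mu$ is the first-order change when all these rates grow proportionally.

**Lemma 3.** *Let $|F|=m>K$. Suppose we are given two pairs $(\lambda,\nu)$, each with $0<\lambda_v\le2w$ and with $\nu$ an explicitly listed, finitely supported measure. In polynomial time we can draw $X\in\{-1,0,1\}^F$ such that:*

*(a) At least $m/2$ coordinates of $X$ are nonzero.*

*(b) $\mathbb E\,e^{\langle y,X\rangle}\le e^{100\|y\|^2}$ for every $y\in\mathbb R^F$.*

*(c) For either pair, suppose $0\le\psi\le q$, $\int(q-\psi)\,d\nu\le2\sigma$ and $\mu(\psi)\le2\sigma$ for some numbers $q,\sigma$. Then*
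$$\mathbb E\,e^{t\Delta(\psi)}\le e^{\kappa t^2\sigma\mu(\psi)}\qquad\text{for every real }t.$$

### 3.3 The algorithm

The algorithm maintains rates $b_e$. An arc is *light* if $0<b_e\le w$, and *heavy* if $b_e>w$. Each node receives $R$ rounds.

It also maintains two comparison networks, $\mathcal G^+$ and $\mathcal G^-$. If node $x$ has $\rho$ rounds left, its outgoing arcs have rates $e^{\pm\delta\rho}b_e$ in $\mathcal G^\pm$. Initially $\mathcal G^\pm=\mathcal G^{[\pm\eta]}$. At the end, both networks equal the output.

**Algorithm 1: Sparsify**

1. Set $b\leftarrow\beta$.
2. For each $u\in V$, repeat the following $R$ times.
   - Let $F$ be the set of heads of the light arcs leaving $u$. If $|F|\le K$, the round is *idle* and $b$ is unchanged.
   - Otherwise, for each of $\mathcal G^+$ and $\mathcal G^-$, let $\lambda$ be the rates of these arcs. Draw $N_0=\lceil20n^3/\zeta^2\rceil$ independent samples from $\nu^*/n$, and let $\nu$ give each sample mass $n/N_0$.
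   - Draw $X$ by Lemma 3, and set $b_{uv}\leftarrow(1+X_v)b_{uv}$ for $v\in F$.
3. Return the network with rates $b$, omitting arcs of rate zero.

A sample from $\nu^*/n$ is obtained by a reverse search from a uniformly random node. Since $N_0$ and $R$ are polynomial in $n$, the algorithm runs in polynomial time.

In a non-idle round, the rates in $\mathcal G^\pm$ change from $\lambda_v$ to
$$\lambda'_v=e^{\mp\delta}(1+X_v)\lambda_v .$$
Call the samples *accurate* if the following holds for both networks, every $S$ and every $X\in\{-1,0,1\}^F$. Each of the functions
$$\psi_S,\qquad \psi_S\,f(\lambda(H)),\qquad \psi_S\,\big(f(\lambda'(H))-f(\lambda(H))\big)$$
has integrals under $\nu$ and $\nu^*$ differing by at most $\zeta$.

**Lemma 4.** *Consider a non-idle round with accurate samples, in which $Y(H)^2\le\delta\lambda(H)/64$ for every sampled $H$. Let $\sigma$ and $\sigma_{\rm new}$ be the spreads of $S$ before and after the round in a comparison network. Write $\Delta=\Delta(\psi_S)$ and $\mu=\mu(\psi_S)$. Then*
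$$\sigma_{\rm new}-\sigma\le e^{-\delta}\Delta-\tfrac34\delta\mu+2\zeta\qquad\text{in }\mathcal G^+,$$
$$\sigma_{\rm new}-\sigma\ge(1+\delta)\Delta+\tfrac34\delta\mu-3\zeta\qquad\text{in }\mathcal G^-.$$

### 3.4 Proof of Theorem 2

*Good rounds.* For each network, accuracy concerns at most $3\cdot6^n$ functions with values in $[-1,1]$. By Hoeffding's inequality, each fails with probability at most $2e^{-10n}$.

Lemma 3(b) gives
$$\Pr[\,|\langle y,X\rangle|>x\,]\le2\exp\big(-x^2/(400\|y\|^2)\big).$$
Since $\sum_{v\in F\cap H}\lambda_v^2\le2w\lambda(H)$, a sampled $H$ violates the hypothesis of Lemma 4 with probability at most $2e^{-\delta/(51200w)}$. Also, $\sum_vX_v>|F|/4$ has probability at most $2e^{-K/6400}$.

There are polynomially many rounds and samples. By (1), for large $C$, none of these failures occurs, except with probability $1/20$.

*Size.* In a good non-idle round, at least $|F|/8$ arcs are deleted. Since $n(7/8)^R<1$, every node ends with at most $K$ light outgoing arcs.

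Each initially heavy arc has $p_e\ge w/2$, so there are at most $2M/w=2nK$ of them. The initially light arcs have total rate at most $2M$. Lemma 3(b) implies $\mathbb EX=0$, so their expected total rate never changes. By Markov's inequality, with probability at least $9/10$, at most $20M/w=20nK$ of them become heavy. The output thus has $O(nK)$ arcs.

*Concentration.* Fix $S$ and one comparison network. Let $\sigma_i\ge1$ be the spread of $S$ before round $i$. In a non-idle round with accurate samples, put
$$x_i=\Delta(\psi_S)/\sigma_i,\qquad y_i=\mu(\psi_S)/\sigma_i .$$
In every other round, put $x_i=y_i=0$.

Lemma 2, accuracy, and the inequality $xe^{-x}\le f(x)$ give
$$\int(q_S-\psi_S)\,d\nu\le2\sigma_i,\qquad \mu(\psi_S)\le2\sigma_i .$$
Thus $0\le y_i\le2$. Conditionally on the past and on the current samples, Lemma 3(c) gives $\mathbb Ee^{tx_i}\le e^{\kappa t^2y_i}$. Consequently,
$$\mathbb E\exp\Big(t\sum_ix_i-\kappa t^2\sum_iy_i\Big)\le1 .$$
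Taking $t=\pm\delta/(8\kappa)$ and applying Markov's inequality, we obtain
$$\Big|\sum_ix_i\Big|\le\frac\varepsilon4+\frac\delta8\sum_iy_i,\tag{2}$$
except with probability $2e^{-\varepsilon\delta/(32\kappa)}\le2e^{-300n}$. The same moment bound shows that, in any one round,
$$x_i^2\le\delta y_i/32,\tag{3}$$
except with probability $2e^{-\delta/(128\kappa)}\le2e^{-150n}$.

A union bound makes (2) and (3) hold for all seed sets, all rounds and both networks, except with probability $1/20$. Assume that they hold and that all rounds are good. Idle rounds can only decrease spreads in $\mathcal G^+$ and increase them in $\mathcal G^-$, so they satisfy the inequalities below as well.

*Upper bound.* In $\mathcal G^+$, Lemma 4 gives
$$\ln(\sigma_{i+1}/\sigma_i)\le e^{-\delta}x_i-\tfrac34\delta y_i+2\zeta .$$
Sum over the $nR$ rounds and use (2). The result is $\ln(\sigma'(S)/\sigma^{[\eta]}(S))\le\varepsilon$.

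*Lower bound.* In $\mathcal G^-$, let $Z_i=(1+\delta)x_i+\tfrac34\delta y_i$. By (3), $|Z_i|\le1/10$ and
$$Z_i^2\le3x_i^2+2\delta^2y_i^2\le\delta y_i/4 .$$
Lemma 4 therefore gives
$$\ln(\sigma_{i+1}/\sigma_i)\ge\ln(1+Z_i-3\zeta)\ge Z_i-Z_i^2-4\zeta\ge(1+\delta)x_i+\tfrac12\delta y_i-4\zeta .$$
Summing and using (2) yields $\ln(\sigma'(S)/\sigma^{[-\eta]}(S))\ge-\varepsilon$.

The total failure probability is at most $1/5$. □

## 4. UNCHANGED RATES AND SYMMETRIC NETWORKS

The tolerance $\eta$ enters Theorem 2 only through a square root. We can therefore make it small enough to have almost no effect on any spread.

**Lemma 5.** *For every network and seed set,*
$$\frac d{ds}\ln\sigma^{[s]}(S)\le2\sqrt{n\ln n}+1 .$$
*If every simple path has at most $D$ arcs, the derivative is also at most $D$.*

*Proof.* Generate the cascade by testing, in a fixed priority order, untested arcs from active to inactive nodes. Let $\xi_1,\dots,\xi_n$ be independent exponential variables of rate $e^s$, and start a counter at $\xi_1$.

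If the tested arc has $\beta_e$ at least as large as the counter, declare it live and reset the counter to the next $\xi_i$. Otherwise, declare it dead and subtract $\beta_e$ from the counter. By memorylessness, this simulates $\mathcal G^{[s]}$. At most $n-1$ tests succeed, so the cascade size is a function $\Phi(\xi)\in[1,n]$ that does not depend on $s$.

Differentiating the density of $\xi$ gives
$$\frac d{ds}\sigma^{[s]}(S)=\mathbb E[\Phi W],\qquad W=n-e^s\sum_i\xi_i\le n .$$
The lower-tail bound for a gamma variable gives $\Pr[W>x]\le e^{-x^2/(2n)}$. Taking $x=2\sqrt{n\ln n}$ yields
$$\mathbb E[\Phi W]\le x\sigma^{[s]}(S)+1\le(x+1)\sigma^{[s]}(S).$$

For the second claim, let $t>0$. A world of $\mathcal G^{[s]}$ can be obtained from a world of $\mathcal G^{[s+t]}$ by retaining each live arc independently, with a probability that is at least $e^{-t}$. Any given simple path survives with probability at least $e^{-tD}$. Hence $\sigma^{[s]}\ge e^{-tD}\sigma^{[s+t]}$. □

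Apply Theorem 2 with $\varepsilon/2$ in place of $\varepsilon$, and with $\eta$ a small multiple of $\varepsilon/L$ for the $L$ below.

**Corollary 1.** *Suppose every simple path has at most $D\ge1$ arcs, and let $L=\min\{D,\sqrt{n\ln n}\}$. Then the network has an $(\varepsilon,0)$-sparsifier with*
$$O\big(n\sqrt{ML}\;\varepsilon^{-1}\log^{3/2}(n/\varepsilon)\big)$$
*arcs. In particular, every network has one with $\widetilde O(n^{5/4}\sqrt M/\varepsilon)$ arcs.*

The networks in Theorem 1(a) have $D=2$. Thus, for bounded path length and constant $\varepsilon$, the optimal worst-case size is $n^{1\pm o(1)}\sqrt M$ even with unchanged rates.

**Corollary 2.** *Every symmetric network has an $(\varepsilon,\eta)$-sparsifier with $\widetilde O(n^{3/2}/\sqrt{\varepsilon\eta})$ arcs for $\eta>0$, and an $(\varepsilon,0)$-sparsifier with $\widetilde O(n^{7/4}/\varepsilon)$ arcs. These sparsifiers need not be symmetric.*

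*Proof.* An exploration tests each pair of nodes at most once. The cascade from $S$ therefore has the same law as in the undirected model, with one coin for each pair.

Let $\Gamma=20\ln(n/\varepsilon)$. Following [4], repeatedly split a part of $V$ whenever its induced subgraph has a cut of total probability less than $\Gamma$. There are fewer than $n$ splits, so the arcs between final parts have total probability at most $2\Gamma n$.

For integer $r\ge1$, a weighted graph has at most $n^{2r}$ cuts of weight at most $r$ times the minimum [11]. Hence, for $|s|\le1/2$, a final part is internally disconnected in $\mathcal G^{[s]}$ with probability at most
$$\sum_{r\ge1}n^{2(r+1)}e^{-r\Gamma/2}\le\varepsilon/(2n^2).$$

Inside each part, retain only a spanning tree, with probability 1 in both directions. This increases each $\sigma^{[s]}(S)$ by at most $\varepsilon/2$ and never decreases it. The new volume is $O(n\log(n/\varepsilon))$. Apply Theorem 2 or Corollary 1 with $\varepsilon/2$. □

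## 5. INFLUENCE MAXIMIZATION

A sparsifier is itself an independent cascade network, so existing algorithms run on it unchanged. Its guarantee covers all seed sets, so the constraints may be chosen after the sparsifier is built and may depend on it.

**Corollary 3.** *Let $\mathcal F$ be any family of feasible seed sets. If $S\in\mathcal F$ is a $\rho$-approximate maximizer of spread in an $(\varepsilon,\eta)$-sparsifier, then*
$$\sigma^{[\eta]}(S)\ge\rho\,e^{-2\varepsilon}\max_{S'\in\mathcal F}\sigma^{[-\eta]}(S').$$

*Proof.* Apply the upper inequality of Problem 2 to $S$ and the lower inequality to the best $S'$. □

This covers eligibility lists, seed costs and quotas on groups of seeds. Together with Theorems 1 and 2, it determines the worst-case size of a 2-index, for $2n\le M\le n^2$, as
$$n^{1\pm o(1)}\sqrt M\quad\text{bits}.$$

It also limits the reuse suggested in [14]. With high probability, $\ell$ sampled worlds occupy $O(\ell M\log n)$ bits. Any method that solves Problem 1 from these worlds alone, with constant $\alpha$ and success probability $2/3$, therefore needs
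$$\ell\ge n^{1-o(1)}/\sqrt M$$
in the worst case. For $M=O(n)$, this is $n^{1/2-o(1)}$ worlds. The bound applies to every way of processing the worlds, including maximum coverage over spheres of influence.

## 6. RELATED WORK

The closest line of work concerns sparsification of influence networks and uncertain graphs. Mathioudakis et al. [13] select arcs to preserve the likelihood of observed propagations. Parchas et al. [16] reassign probabilities to preserve quantities such as expected degrees and cuts. Neither gives a worst-case guarantee for the spreads of all seed sets. We are not aware of an earlier nontrivial size bound with such a guarantee for general independent cascade networks.

Influence sketches [7] estimate the spread of a seed set chosen independently of the sketch. Theorem 1 shows that selecting seeds from an eligible set can require much more space than such estimates. Sadeh, Cohen and Kaplan [18] bound the number of simulations needed for influence maximization in terms of the budget and the number of diffusion steps; see also Spaeh et al. [20]. Recent almost-linear-time algorithms [19, 21] solve an instance with access to the full network.

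The spread is a coverage function. Badanidiyuru et al. [2] approximate general coverage functions using polynomial-size sketches. Ruzsa–Szemerédi graphs give space lower bounds for matchings [9] and for hypergraph cut sketches [10]. Our lower bound follows that approach. The use of equal-norm directions to produce induced matchings appears in [8, 1]. What we need in addition is that all unwanted arcs end in a small set of targets.

Several tools in the upper bound are also due to earlier work. Reverse reachable sets were used for influence maximization by Borgs et al. [6]. Sparsification by repeated discrepancy minimization appears in Reis and Rothvoss [17], and our random signs come from the Gram–Schmidt walk [3]. The square-root estimate in Lemma 5 is in the spirit of O'Donnell and Servedio [15].

## 7. CONCLUSIONS AND FUTURE WORK

Allowing a small constant tolerance in spreads and rates, the worst-case size of a reusable cascade index is $n^{1\pm o(1)}\sqrt M$. A reweighted subgraph attains this size. No other data structure improves the exponent, even if it only has to select seeds from an eligible set.

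Two gaps remain. With unchanged rates, unrestricted path lengths and $M=O(n)$, the optimal exponent lies between $3/2$ and $7/4$. For symmetric networks with constant tolerances, it lies between $4/3$ and $3/2$.

Our algorithm runs in polynomial time, but the polynomial is large and we have not evaluated it experimentally. A construction fast enough for large social networks would be valuable.

## APPENDIX

## A. MISSING PROOFS FROM SECTION 3

### A.1 Proof of Lemma 2

Unless stated otherwise, reachability refers to the network without the arcs from $u$ to $F$.

The event $H_x=H$ depends only on arcs whose heads lie in $H$. On this event, $S$ fails to reach $x$ exactly when $S\cap H=\emptyset$. In that case $S$ reaches no node of $H$, so every live path from $S$ to $u$ avoids $H$. The arcs of such paths are independent of the conditioning. Therefore
$$\Pr[S\text{ reaches }u\text{ but not }x\mid H_x=H]=\psi_S(H).\tag{4}$$

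A simple path leaves $u$ at most once. Restoring the removed arcs thus newly activates $x$ exactly when $S$ reaches $u$ but not $x$, and some restored arc into $H_x$ is live. Given the other arcs, the latter event has probability $f(\lambda(H_x))$. Summing over $x$ proves the formula for $\sigma(S)$.

The bounds $0\le\psi_S\le q_S$ follow from the definition. By (4),
$$\int(q_S-\psi_S)\,d\nu^*=\sum_x\Pr[S\text{ reaches both }u\text{ and }x]\le\sigma_0(S).\qquad\square$$

### A.2 Proof of Lemma 3

We use the following theorem.

**Gram–Schmidt walk [3].** *Given vectors $g_v$ of Euclidean norm at most 1, a randomized polynomial-time algorithm draws signs $X_v\in\{-1,1\}$ such that, for every vector $\phi$,*
$$\mathbb E\exp\Big\langle\phi,\sum_vX_vg_v\Big\rangle\le e^{20\|\phi\|^2}.$$

*The vectors.* Fix one of the two pairs $(\lambda,\nu)$. For $1\le j\le J$, let
$$\omega_j=2^{1-j},\qquad \mathcal H_j=\{H:\omega_j/2<\omega(H)\le\omega_j\},\qquad U_j=\nu(\mathcal H_j).$$
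These classes partition the relevant sets. Omit those with $U_j=0$. Put
$$z_v(H)=\lambda_ve^{-\lambda(H)}\mathbf 1[v\in H].$$
Then $\sum_vz_v=\omega$ and $\sum_vz_v^2\le2w\omega$. Define
$$P_v=\left(\frac{z_v|_{\mathcal H_j}}{\sqrt{2w\omega_jU_j}}\right)_j\in\bigoplus_jL^2(\mathcal H_j,\nu),\qquad Q_v=\left(\frac{\int_{\mathcal H_j}z_v\,d\nu}{\omega_jU_j}\right)_j .$$
We have $\sum_v\|P_v\|^2\le J$ and $\sum_v\|Q_v\|_1\le J$.

Select those $v$ for which $\|P_v\|^2\le8J/m$ and $\|Q_v\|_1\le8J/m$ hold for both pairs. Each of these four conditions excludes at most $m/8$ indices, so at least $m/2$ are selected.

Use superscripts $+$ and $-$ for the two pairs, and let $e_v$ be the standard basis vector of $\mathbb R^F$. For selected $v$, the vector
$$g_v=\frac1{\sqrt5}\left(\sqrt{\frac m{8J}}\,P_v^+,\ \sqrt{\frac m{8J}}\,P_v^-,\ \frac m{8J}\,Q_v^+,\ \frac m{8J}\,Q_v^-,\ e_v\right)$$
has norm at most 1. Apply the Gram–Schmidt walk to these vectors, and set all other $X_v$ to zero. This proves (a). Testing the last block proves (b).

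*The variance bound.* Fix one pair and a function $\psi$ as in (c), and write $\mu=\mu(\psi)$. Let $\bar\psi_j$ be the mean of $\psi$ on $\mathcal H_j$. Define
$$\phi_P=\Big(\sqrt{2w\omega_jU_j}\,(\psi-\bar\psi_j)|_{\mathcal H_j}\Big)_j,\qquad \phi_Q=(\bar\psi_j\omega_jU_j)_j .$$
Separating $\psi$ into its mean and its deviation on each class gives
$$\Delta(\psi)=\Big\langle\phi_P,\sum_vX_vP_v\Big\rangle+\Big\langle\phi_Q,\sum_vX_vQ_v\Big\rangle .$$

Since $\psi^2\le q\psi$, we have the Bhatia–Davis inequality [5]:
$$U_j\int_{\mathcal H_j}(\psi-\bar\psi_j)^2\,d\nu\le\Big(\int_{\mathcal H_j}\psi\,d\nu\Big)\Big(\int_{\mathcal H_j}(q-\psi)\,d\nu\Big)\le2\sigma\int_{\mathcal H_j}\psi\,d\nu .$$
Also, $\sum_j\omega_j\int_{\mathcal H_j}\psi\,d\nu\le2\mu$. Consequently,
$$\|\phi_P\|^2\le8w\sigma\mu,\qquad \|\phi_Q\|^2\le\|\phi_Q\|_1^2\le4\mu^2\le8\sigma\mu .$$

It follows that $\Delta(\psi)=\langle\phi,\sum_vX_vg_v\rangle$ for a vector $\phi$ with
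$$\|\phi\|^2\le5\left(\frac{64Jw}m+\frac{512J^2}{m^2}\right)\sigma\mu\le2880\,\frac{J^2w}K\,\sigma\mu .$$
Here we used $m>K$ and $1/K\le w$. Applying the Gram–Schmidt bound to $t\phi$ proves (c). □

### A.3 Proof of Lemma 4

Scaling the heavy arcs leaving $u$ can only decrease spreads in $\mathcal G^+$ and increase them in $\mathcal G^-$. It therefore suffices to consider the change in the light arcs. By Lemma 2 and accuracy, its effect is within $\zeta$ of
$$\int\psi_S(H)\big(f(\lambda'(H))-f(\lambda(H))\big)\,d\nu(H).\tag{5}$$

Fix a sampled $H$, and abbreviate $a=\lambda(H)$, $a'=\lambda'(H)$, $Y=Y(H)$ and $\omega=ae^{-a}$. Note that $|Y|\le a$. If $H$ is not relevant, then $\omega\le\zeta/n$.

*The network $\mathcal G^+$.* Here $a'=e^{-\delta}(a+Y)$. Concavity of $f$ gives
$$f(a')-f(a)\le e^{-a}(a'-a)\le e^{-\delta}e^{-a}Y-\tfrac34\delta\omega .$$
The difference is also at most $\omega$, since $a'\le2a$. Sets that are not relevant thus contribute at most $\zeta$ to (5). Integrating the displayed inequality over the relevant sets proves the first claim.

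*The network $\mathcal G^-$.* Here $a'=e^\delta(a+Y)$, so
$$a'-a\ge D_0:=(1+\delta)Y+\delta a .$$
The hypothesis $Y^2\le\delta a/64$ implies $|Y|\le\delta a/2+1/128$. Hence $D_0\ge-1/64$. Since also $a'-a\ge-a$,
$$f(a')-f(a)=e^{-a}\big(1-e^{-(a'-a)}\big)\ge-2\omega .$$
Sets that are not relevant therefore contribute at least $-2\zeta$ to (5).

If $H$ is relevant, then $\zeta/(2n)<\omega\le e^{-a/2}$. By (1), $a\le6\Lambda$, and so $\delta a\le0.03$. It follows that
$$D_0^2\le3Y^2+2\delta^2a^2\le\delta a/4 .$$
Using $1-e^{-x}\ge x-x^2$ for $x\ge-1$, we conclude that
$$f(a')-f(a)\ge e^{-a}(D_0-D_0^2)\ge(1+\delta)e^{-a}Y+\tfrac34\delta\omega .$$
Integrating over the relevant sets proves the second claim. □
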